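# A short proof of strong convergence of a viscosity algorithm for common fixed point and generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song (2014) proved strong convergence of a viscosity algorithm in a real Hilbert space. It approximates a common solution, assumed to exist, of a generalized equilibrium problem and of countably many fixed point problems for nonexpansive mappings. The bifunction satisfies the usual monotonicity, convexity and semicontinuity conditions, and the operator is $\alpha$-inverse-strongly monotone. We give a short self-contained proof, which shows that eventually every step either reduces the error by a prescribed factor or ends close to the limit. The control conditions we use are weaker than Song's: $\alpha_n\to0$, $\sum\alpha_n(1-\beta_n)=\infty$, $0<c\le r_n\le d<2\alpha$, and weights in $(0,1)$ for the $W$-mappings.

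**MSC:** 47H05; 47H09; 47J25

**Keywords:** generalized equilibrium problem; nonexpansive mapping; $W$-mapping; viscosity approximation

## 1 Introduction and preliminaries

Equilibrium problems give a common formulation of variational inequalities, convex minimization and saddle point problems; see [1, 2]. Takahashi and Takahashi [3] solved a generalized equilibrium problem jointly with a fixed point problem, and Zhang and Wang [4] removed one of their conditions. Song [5] treated countably many nonexpansive mappings by combining Moudafi's viscosity method [6] with the $W$-mappings of Shimoji and Takahashi [7]. The proof in [5] compares consecutive iterates and quotes six lemmas.

Shorter arguments for algorithms of this kind rest on Maingé's idea [8] of examining the indices at which the error fails to decrease; see [9–11]. The closest work known to us is that of Sulaver [12], who treats a related algorithm with $W$-mappings and an equilibrium step. That proof already dispenses with the limit of the $W$-mappings and with conditions on the variation of the parameters. It first bounds the iterates and establishes a joint residual estimate. It then argues separately for eventually monotone errors and for errors that increase infinitely often.

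In this paper, we prove Song's theorem by a more direct route. If $s_n$ is the squared distance from the $n$th iterate to the proposed limit, we show that for every $\varepsilon>0$,
$$s_{n+1}\le\max\{\varepsilon,(1-t_n)s_n\}\quad\text{for all large } n,$$
where $0\le t_n<1$ and $\sum t_n=\infty$. This gives $s_n\to0$ at once. The inequality is proved by extracting one weakly convergent subsequence. We need no preliminary bound on the iterates, no resolvent calculus and no lemma on real sequences.

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. A mapping $S:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}(S)$ is its set of fixed points. A $\kappa$-contraction is a $\kappa$-Lipschitz mapping with $0\le\kappa<1$. A mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if
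$$\langle Au-Av,u-v\rangle\ge\alpha\|Au-Av\|^2,\quad\forall u,v\in C.$$
Such a mapping is monotone and $(1/\alpha)$-Lipschitz.

We consider bifunctions $F:C\times C\to\mathbb R$ such that, for all $u,v,w\in C$:

- (A1) $F(u,u)=0$;
- (A2) $F(u,v)+F(v,u)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)u,v)\le F(u,v)$;
- (A4) $F(u,\cdot)$ is convex and lower semicontinuous.

In the rest of this section, $F$ and $A$ are as above. Put
$$G(u,v)=F(u,v)+\langle Au,v-u\rangle .$$
Since $A$ is monotone and continuous, $G$ also satisfies (A1)–(A4). The solution set of the generalized equilibrium problem is
$$EP(F,A)=\{z\in C: G(z,v)\ge0,\ \forall v\in C\}.$$

We use only the following textbook facts and Banach's contraction principle. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $C$ are weakly lower semicontinuous. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $P_Ku$ is the only point $p\in K$ with $\langle u-p,w-p\rangle\le0$ for all $w\in K$. Finally,
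$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2.\tag{1.1}$$

The first lemma is classical. Its first part is Minty's argument, as used in [1].

**Lemma 1.1** *Let $z\in C$ and let $S:C\to C$ be nonexpansive. Then*

1. *$z\in EP(F,A)$ if and only if $G(v,z)\le0$ for all $v\in C$;*
2. *$z\in\operatorname{Fix}(S)$ if and only if $\|Sv-z\|^2-\|v-z\|^2\le0$ for all $v\in C$.*

*In particular, $EP(F,A)$ and $\operatorname{Fix}(S)$ are closed and convex.*

*Proof* In (1), necessity follows from (A2). For sufficiency, let $v\in C$ and $v_t=tv+(1-t)z$ with $0<t<1$. Then
$$0=G(v_t,v_t)\le tG(v_t,v)+(1-t)G(v_t,z)\le tG(v_t,v),$$
so $G(z,v)\ge0$ by (A3). In (2), necessity follows from nonexpansiveness, and sufficiency from the choice $v=z$. As functions of $z$, the expression in (1) is convex and lower semicontinuous, and the one in (2) is affine and continuous. This gives the last assertion. □

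A single inequality contains all that we need about the equilibrium step.

**Lemma 1.2** *Let $r>0$ and let $x,y\in C$ satisfy*
$$F(y,v)+\langle Ax,v-y\rangle+\frac1r\langle v-y,y-x\rangle\ge0,\quad\forall v\in C.\tag{1.2}$$
*Then*
$$G(v,y)\le\frac1r\langle v-y,y-x\rangle+\frac1{4\alpha}\|x-y\|^2,\quad\forall v\in C.\tag{1.3}$$
*In particular, for $p\in EP(F,A)$,*
$$\|y-p\|^2\le\|x-p\|^2-\Bigl(1-\frac r{2\alpha}\Bigr)\|x-y\|^2.\tag{1.4}$$

*Proof* By (A2) and (1.2),
$$G(v,y)\le\frac1r\langle v-y,y-x\rangle+\langle Ax-Av,v-y\rangle.$$
Writing $v-y=(x-y)-(x-v)$ gives the standard three-point estimate
$$\langle Ax-Av,v-y\rangle\le\|Ax-Av\|\,\|x-y\|-\alpha\|Ax-Av\|^2\le\frac1{4\alpha}\|x-y\|^2 .$$
This proves (1.3). For (1.4), take $v=p$, multiply by $2r$, and use $G(p,y)\ge0$ together with
$$2\langle p-y,y-x\rangle=\|x-p\|^2-\|y-p\|^2-\|x-y\|^2.\qquad\square$$

**Definition 1.3** [7] Let $S_k:C\to C$ be nonexpansive and let $0<\gamma_k<1$ for $k\ge1$. For $n\ge1$, set
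$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kS_kU_{n,k+1}+(1-\gamma_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{1.5}$$

The next lemma is a qualitative form of [12, Theorem 3.1 and Corollary 3.2], and inequality (1.6) appears in the proof given there. The last step is Opial's argument [13].

**Lemma 1.4** *Let $W_n$ be given by (1.5), and let $p\in\bigcap_k\operatorname{Fix}(S_k)$.*

1. *$\|W_nu-p\|\le\|u-p\|$ for all $u\in C$ and $n\ge1$.*
2. *Let $z_n\in C$. Suppose that $z_n\rightharpoonup z$ and $\|z_n-p\|^2-\|W_nz_n-p\|^2\to0$ as $n\to\infty$ in some infinite set of indices. Then $z\in\bigcap_k\operatorname{Fix}(S_k)$.*

*Proof* For $u\in C$, put
$$h_{n,k}=\|u-p\|^2-\|U_{n,k}u-p\|^2,\qquad e_{n,k}=\|S_kU_{n,k+1}u-u\|.$$
By (1.1) and $\|S_kU_{n,k+1}u-p\|\le\|U_{n,k+1}u-p\|$,
$$h_{n,k}\ge\gamma_kh_{n,k+1}+\gamma_k(1-\gamma_k)e_{n,k}^2,\quad 1\le k\le n.\tag{1.6}$$
Since $h_{n,n+1}=0$, all the $h_{n,k}$ are nonnegative. This proves (1).

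For (2), take $u=z_n$, so that $h_{n,1}\to0$. By (1.6), $h_{n,k}\to0$ implies both $h_{n,k+1}\to0$ and $e_{n,k}\to0$. Hence $e_{n,k}\to0$ for every fixed $k$. Now $z\in C$, and $\|U_{n,k+1}z_n-z_n\|\le e_{n,k+1}$ for $n>k$. Therefore
$$\|S_kz-z_n\|\le\|z-U_{n,k+1}z_n\|+e_{n,k}\le\|z-z_n\|+e_{n,k+1}+e_{n,k}.$$
Since $z_n\rightharpoonup z$, these $z_n$ are bounded, and
$$\|S_kz-z\|^2=\lim\bigl(\|S_kz-z_n\|^2-\|z-z_n\|^2\bigr)\le0.\tag{1.7}$$
Thus $S_kz=z$. □

## 2 Main results

**Theorem 2.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $f:C\to C$ be a $\kappa$-contraction. Let $W_n$ be given by (1.5), with nonexpansive mappings $S_k:C\to C$ and weights $\gamma_k\in(0,1)$. Suppose that*
$$\Omega:=\bigcap_{k=1}^\infty\operatorname{Fix}(S_k)\cap EP(F,A)\ne\emptyset.$$
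*Let $\{x_n\}$ and $\{y_n\}$ be sequences in $C$ such that, for $n\ge1$,*
$$\begin{cases}F(y_n,v)+\langle Ax_n,v-y_n\rangle+\frac1{r_n}\langle v-y_n,y_n-x_n\rangle\ge0,\quad\forall v\in C,\\[2pt] x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\bigl(\alpha_nf(W_nx_n)+(1-\alpha_n)y_n\bigr),\end{cases}\tag{2.1}$$
*where $\alpha_n,\beta_n\in[0,1]$ and*

- *(a) $0<c\le r_n\le d<2\alpha$;*
- *(b) $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n(1-\beta_n)=\infty$.*

*Then $\{x_n\}$ converges strongly to the unique point $p\in\Omega$ with $p=P_\Omega f(p)$.*

*Proof* By Lemma 1.1, $\Omega$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $p$. With $q=f(p)-p$, we have
$$\langle q,w-p\rangle\le0,\quad\forall w\in\Omega.\tag{2.2}$$
Put $\lambda=(1-\kappa^2)/2$ and $t_n=\lambda\alpha_n(1-\beta_n)\in[0,\frac12]$, and write
$$z_n=\alpha_nf(W_nx_n)+(1-\alpha_n)y_n,\qquad s_n=\|x_n-p\|^2,$$
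$$g_n=(1-\alpha_n)\Bigl(1-\frac d{2\alpha}\Bigr)\|x_n-y_n\|^2,\qquad h_n=\|z_n-p\|^2-\|W_nz_n-p\|^2.$$
Here $g_n\ge0$ by (a), and $h_n\ge0$ by Lemma 1.4(1).

**First, we estimate one step.** We have
$$z_n-p-\alpha_nq=\alpha_n\bigl(f(W_nx_n)-f(p)\bigr)+(1-\alpha_n)(y_n-p),$$
and $\|f(W_nx_n)-f(p)\|\le\kappa\|x_n-p\|$ by Lemma 1.4(1). Convexity of $\|\cdot\|^2$ and (1.4) give
$$\|z_n-p-\alpha_nq\|^2\le(1-2\lambda\alpha_n)s_n-g_n.\tag{2.3}$$
In particular,
$$\|z_n-p\|\le\sqrt{s_n}+\alpha_n\|q\|.\tag{2.4}$$
By convexity again,
$$s_{n+1}\le\beta_ns_n+(1-\beta_n)\bigl(\|z_n-p\|^2-h_n\bigr).\tag{2.5}$$
The left side of (2.3) is at least $\|z_n-p\|^2-2\alpha_n\langle q,z_n-p\rangle$. Substituting in (2.5), we obtain
$$s_{n+1}\le(1-t_n)s_n-(1-\beta_n)\bigl[\lambda\alpha_ns_n+g_n+h_n-2\alpha_n\langle q,z_n-p\rangle\bigr].\tag{2.6}$$

**Next, we fix $\varepsilon>0$ and show that**
$$s_{n+1}\le\max\{\varepsilon,(1-t_n)s_n\}\quad\text{for all large }n.\tag{2.7}$$
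Suppose that the inequality fails for every $n$ in an infinite set $J$. In this step, all indices and limits are taken in $J$. The bracket in (2.6) must be negative, that is,
$$\lambda\alpha_ns_n+g_n+h_n<2\alpha_n\langle q,z_n-p\rangle.\tag{2.8}$$
Hence $\alpha_n>0$ and, by (2.4),
$$\lambda s_n<2\langle q,z_n-p\rangle\le2\|q\|\bigl(\sqrt{s_n}+\|q\|\bigr).\tag{2.9}$$
Thus $x_n$ is bounded on $J$, and so are $y_n$, $f(W_nx_n)$ and $z_n$. Since $\alpha_n\to0$, we have $z_n-y_n\to0$, and (2.8) gives $h_n\to0$ and $x_n-y_n\to0$.

Passing to an infinite subset of $J$, we may assume that $z_n\rightharpoonup z\in C$, and hence $y_n\rightharpoonup z$. By (1.3) and $r_n\ge c$,
$$G(v,z)\le\liminf G(v,y_n)\le0,\quad\forall v\in C.$$
Lemmas 1.1(1) and 1.4(2) now show that $z\in\Omega$. By (2.9) and (2.2),
$$\limsup\lambda s_n\le2\langle q,z-p\rangle\le0.$$
So $s_n\to0$ on $J$. Then (2.4) and (2.5) give $s_{n+1}\to0$ on $J$, which contradicts $s_{n+1}>\varepsilon$. This proves (2.7).

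**Finally, we iterate (2.7).** If it holds for all $n\ge N$, then by induction
$$s_{n+1}\le\max\Bigl\{\varepsilon,\ s_N\prod_{j=N}^n(1-t_j)\Bigr\},\quad n\ge N.$$
The product tends to zero because $\sum t_j=\infty$. Hence $\limsup s_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. □

**Remark 2.2** Theorem 2.1 contains [5, Theorem 2.1]. That result assumes (a), $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<a\le\beta_n\le b<1$, and these imply (b). It also assumes $r_n-r_{n+1}\to0$ and $\sup_k\gamma_k<1$, which we do not use.

As in [5], the theorem concerns sequences generated by (2.1). It is classical that under (A1)–(A4), inequality (1.2) has exactly one solution $y\in C$ for each $x\in C$ and $r>0$ [1, 2], so the process can be run from any $x_1\in C$. Neither existence nor uniqueness enters the proof above.

**Remark 2.3** Compared with the method of [12], the proof is shortened in three places.

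1. Inequality (1.3) gives both the decrease of the distance and the membership of the weak limit in $EP(F,A)$. It replaces firm nonexpansiveness of the resolvent, the comparison of resolvents with different parameters, the estimates for composed forward steps, and the joint residual estimate.
2. There is no induction to bound the iterates. Boundedness is needed only where (2.7) fails, and there it is read off from (2.9).
3. The eventually monotone case, with its recursive inequality, and the case of infinitely many increases, with its last-increase indices, are both replaced by (2.7). This is possible because we test $s_{n+1}$ against $(1-t_n)s_n$ instead of $s_n$.

The third point is a variation on Maingé's idea [8]. A related threshold argument, applied to Halpern iterations in $\mathbb R^n$, appears in [14, Lemma 3.1]. The paper [12] also covers varying weights and convergence rates, which we do not consider.

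## 3 Applications

We begin with a single mapping, as in [5, Theorem 3.1]. A nonexpansive mapping need not have the form $W_n$, so we give the changes needed in the proof.

**Theorem 3.1** *Let $C$, $F$, $A$, $f$, $\alpha_n$, $\beta_n$ and $r_n$ be as in Theorem 2.1, and suppose also that $\beta_n\ge a>0$. Let $S:C\to C$ be nonexpansive with $\Omega:=\operatorname{Fix}(S)\cap EP(F,A)\ne\emptyset$. If $\{x_n\}$ and $\{y_n\}$ in $C$ satisfy (2.1) with $S$ in place of $W_n$, then $x_n\to p$, where $p=P_\Omega f(p)$.*

*Proof* Repeat the proof of Theorem 2.1 with $S$ in place of $W_n$ and with $h_n=\beta_n\|x_n-Sz_n\|^2$. Lemma 1.4(1) is replaced by nonexpansiveness of $S$, and (2.5) follows from (1.1). On $J$ we obtain $h_n\to0$ and $x_n-z_n\to0$, so $z_n-Sz_n\to0$. Hence $\|Sz-z_n\|\le\|z-z_n\|+o(1)$, and $Sz=z$ as in (1.7). This replaces Lemma 1.4(2), and the rest is unchanged. □

Next we consider the variational inequality, whose solution set is
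$$VI(C,A)=\{z\in C:\langle Az,v-z\rangle\ge0,\ \forall v\in C\}.$$

**Corollary 3.2** *Let $C$, $A$, $f$, $S_k$, $W_n$, $\alpha_n$, $\beta_n$ and $r_n$ be as in Theorem 2.1, with $\Omega:=\bigcap_k\operatorname{Fix}(S_k)\cap VI(C,A)\ne\emptyset$. Let $x_1\in C$ and*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\bigl(\alpha_nf(W_nx_n)+(1-\alpha_n)P_C(x_n-r_nAx_n)\bigr).$$
*Then $x_n\to p$, where $p=P_\Omega f(p)$.*

*Proof* For $F=0$, the first line of (2.1) says that $y_n=P_C(x_n-r_nAx_n)$, and $EP(0,A)=VI(C,A)$. □

The last application is to convex minimization.

**Corollary 3.3** *Let $C$, $f$, $\alpha_n$ and $\beta_n$ be as in Theorem 2.1, and let $0<c\le r_n\le d<\infty$. Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, with a nonempty set $\Omega$ of minimizers. Suppose that $\{x_n\}$ and $\{y_n\}$ in $C$ satisfy*
$$\begin{cases}\varphi(v)-\varphi(y_n)+\frac1{r_n}\langle v-y_n,y_n-x_n\rangle\ge0,\quad\forall v\in C,\\[2pt] x_{n+1}=\beta_nx_n+(1-\beta_n)\bigl(\alpha_nf(x_n)+(1-\alpha_n)y_n\bigr).\end{cases}$$
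*Then $x_n\to p$, where $p=P_\Omega f(p)$.*

*Proof* The bifunction $F(u,v)=\varphi(v)-\varphi(u)$ satisfies (A1)–(A4), and $EP(F,0)=\Omega$. Apply Theorem 2.1 with $S_k=I$, $A=0$ and $\alpha=d$. □
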